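# Exact and Approximate Structure of Optimal Value Functions for Delay-Sensitive Energy Harvesting Wireless Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor must decide when to send queued packets over a lossy Markov channel. Sharma, Mastronarde, and Chakareski stated that its optimal discounted cost is convex in the battery state, submodular, and, for an infinite buffer, convex in the backlog. We show that all three statements can fail, and we determine for which packet loss rates they always hold. Suppose that a transmission uses one energy packet, and that either the buffer is infinite or the overflow penalty $\eta$ is at least $\gamma/(1-\gamma)$, where $\gamma$ is the discount factor. (i) If the loss rates take at most one value in $(0,1)$, all three properties hold and a threshold policy is optimal, even with a finite buffer and Markov-modulated arrivals. (ii) For arbitrary loss rates, the optimal cost is within the cost of $O(\sqrt K)$ packets of a convex submodular function, where $K$ is the discounted energy budget and the buffer holds at least $K$ packets. (iii) For any two distinct loss rates in $(0,1)$, there are two-state channels and discount factors near one for which each property fails by this order.

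## I. Introduction

A sensor powered by harvested energy often carries data that should arrive quickly. Sending a packet in a poor channel state may shorten its delay, but the attempt consumes energy that would be more productive later. This trade-off can be modeled as a Markov decision process (MDP). The shape of the MDP's value function matters because convexity and submodularity allow it to be stored compactly and learned quickly.

One line of work studies this shape directly. Sharma, Mastronarde, and Chakareski [1, Props. 1–3] state that the optimal post-decision value function has increasing differences in the battery state and is submodular in the buffer and battery states. They state increasing differences in the backlog for infinite buffers and leave the finite case open. Their subsequent work builds approximation and learning algorithms on such properties [2], [3]. The proofs in [1] rest on [1, Lemma 6], which writes the value function as a non-negative combination of structured functions. However, the weights in that combination depend on the optimal action, and hence on the state, so the argument is not valid.

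A second line of work concerns the shape of optimal policies. Sayedana and Mahajan [4] show that delay-optimal policies need not be monotone in a related model with lossless multi-packet transmissions. Their counterexamples concern policies and do not address the three properties above. In queueing control, positive results usually come from a family of inequalities that is preserved by every step of value iteration [5], [6]. We follow that method, using a family adapted to packet losses. We also use the ideas of two-dimensional supermodularity preservation [7] and sequential randomized rounding [8], [9].

We replace the main result of [1] with a sharp one. Assume that each transmission uses one energy packet, and that the buffer is infinite or $\eta\ge\gamma/(1-\gamma)$. Neither assumption can be dropped. We prove the following.

- If at most one packet loss rate (PLR) lies in $(0,1)$, the three properties hold. The result covers finite buffers and correlated, Markov-modulated arrivals, and it yields an optimal threshold policy.
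- For arbitrary PLRs, the value function lies within an explicit distance of a jointly convex submodular function. When the buffer holds at least $K$ packets, where $K$ is the discounted energy budget, the distance is at most the cost of $2\sqrt K+5$ packets.
- For every pair of distinct PLRs in $(0,1)$, all three properties can fail by order $\sqrt K$ within the model of [1]. The examples use a slowly varying two-state channel, zero or light arrivals, and a discount factor near one.

Sections II and III describe the model and the scheduling problem. Section IV presents the structural results, Section V gives a small exact example, and Section VI concludes. The longer proofs are in the appendix.

## II. Wireless Sensor Model

We use the slotted model of [1] with more general inputs. The packet buffer has size $N_b\in\{1,2,\dots,\infty\}$ and the battery has finite size $N_e\ge1$. In slot $n$, the scheduler observes the backlog $b_n$, the battery state $e_n$, and the channel state $h_n$. It then transmits one packet ($a_n=1$) or idles ($a_n=0$).

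### A. Channel model

The channel state takes finitely many values. In state $h$, the PLR is $q(h)\in[0,1]$ and the success probability is $p(h)=1-q(h)$. The variable $f_n\sim\mathrm{Bernoulli}(p(h_n))$ indicates whether an attempt in slot $n$ would succeed. It is unknown when $a_n$ is chosen.

### B. Energy harvesting model

A transmission needs $e_{\rm TX}$ energy packets, and $e_{H,n}$ packets are harvested in slot $n$. Thus $a_ne_{\rm TX}\le e_n$ and
$$e_{n+1}=\min(e_n-a_ne_{\rm TX}+e_{H,n},\,N_e).$$

### C. Traffic model

In slot $n$, $l_n$ data packets arrive. We require $a_n\le b_n$. The next backlog and the number of dropped packets are
$$b_{n+1}=\min(b_n-a_nf_n+l_n,\,N_b),\qquad o_n=(b_n-a_nf_n+l_n-N_b)^+.$$

Given $h_n$, the triple $(l_n,e_{H,n},h_{n+1})$ may have any finitely supported law depending on $h_n$. Given $h_n$, this triple, $f_n$, and the past are independent. We call an instance *basic* if, as in [1], the two arrival sequences are i.i.d. and independent of each other and of the channel. All our counterexamples are basic.

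## III. The Scheduling Problem

For $\gamma\in(0,1)$ and $\eta\ge0$, the scheduler minimizes
$$\mathbb E\sum_{n\ge0}\gamma^n(b_n+\eta o_n).$$
Let $V^*(b,e,h)$ be the minimum. Randomized and history-dependent policies do not improve on it [10]. Put
$$\Lambda=\frac{\gamma}{1-\gamma},$$
which is the cost of holding one packet forever, starting in the next slot. Except in Proposition 4 and where stated otherwise, we assume:

- **(A1)** $e_{\rm TX}=1$.
- **(A2)** $N_b=\infty$ or $\eta\ge\Lambda$.

When $N_b=\infty$, the penalty is never paid, and we set $\eta=\Lambda$ by convention.

### A. Post-Decision State Dynamic Programming

For $u:\mathbb Z_+^2\to\mathbb R$ and $b,e\ge1$, let
$$T_pu(b,e)=(1-p)u(b,e-1)+p\,u(b-1,e-1).$$
Let $M_pu=\min(u,T_pu)$ when $b,e\ge1$, and $M_pu=u$ on the axes $\{b=0\}\cup\{e=0\}$. The arrival operator is
$$\mathcal HV(b,e,h)=\mathbb E\big[\eta(b+l-N_b)^++\gamma V(\min(b+l,N_b),\min(e+e_H,N_e),h')\,\big|\,h\big].$$
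The post-decision state (PDS) value function of [1] is $\widetilde V^*=\mathcal HV^*$. Starting from $\widetilde V_0=0$, the iteration
$$V_t=b+M_{p(h)}\widetilde V_t,\qquad \widetilde V_{t+1}=\mathcal HV_t \tag{1}$$
converges pointwise to $V^*$ and $\widetilde V^*$ [10]. We run (1) on all of $\mathbb Z_+^2$. This does not change the values on the physical state space.

### B. Fluid Relaxation

In the fluid model, the backlog and battery state are real. A fractional action $a$ uses $a$ units of energy and removes exactly $p(h)a$ packets. Its decision operator is
$$\widehat M_pu(b,e)=\min\{u(b-pa,e-a):0\le a\le\min(1,e),\ pa\le b\}.$$
The arrivals and the channel remain random. Let $\widehat V$ be the limit of $V_t$ when $\widehat M$ replaces $M$ in (1).

## IV. Structural Properties

We first define the properties of interest. Sections IV-A to IV-C then give the supporting lemmas, and Section IV-D gives the main results.

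**Definition 1.** For a function $u(b,e)$, the following inequalities are required wherever their terms are defined.

- **(P1)** Increasing differences in $b$: $\;2u(b,e)\le u(b-1,e)+u(b+1,e)$.
- **(P2)** Increasing differences in $e$: $\;2u(b,e)\le u(b,e-1)+u(b,e+1)$.
- **(P3)** Submodularity: $\;u(b+1,e+1)+u(b,e)\le u(b+1,e)+u(b,e+1)$.

To carry these through value iteration, we need a stronger family. Fix $p\in(0,1)$ and $q=1-p$. For $u:\mathbb Z_+^2\to\mathbb R$, define
$$\begin{aligned}
B(b,e)&=u(b,e)-u(b-1,e), && b\ge1,\ e\ge0,\\
E(b,e)&=u(b,e-1)-u(b,e), && b\ge0,\ e\ge1,\\
D(b,e)&=u(b,e)-u(b-1,e-1), && b,e\ge1,\\
G(b,e)&=pD(b,e)-qE(b,e), && b\ge0,\ e\ge1,
\end{aligned}$$
with $D=0$ on the axes. Off the axes, $G=u-T_pu$ is the gain from transmitting. A subscript, as in $G_v$, indicates that another function replaces $u$.

**Definition 2.** The class $\mathcal C_L$ consists of the functions $u$ for which, wherever the terms are defined:

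- **(C0)** $E\ge0$, $D\ge0$, and $B\le L$;
- **(C1)** $B(b,e+1)\le B(b,e)$;
- **(C2)** $B(b,e)\le B(b+1,e+1)$;
- **(C3)** $G(b,e)\le G(b,e+1)$;
- **(C4)** $G(b,e)\le G(b+1,e+1)$.

### A. Properties of the Dynamic Programming Operators

**Lemma 1.** *Every $u\in\mathcal C_L$ is non-decreasing in $b$, is non-increasing in $e$, and satisfies (P1)–(P3). The class $\mathcal C_L$ is preserved by $M_0$, $M_p$, and $M_1$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If $V(\cdot,\cdot,h)\in\mathcal C_{\eta/\gamma}$ for every $h$, then $\mathcal HV(\cdot,\cdot,h)\in\mathcal C_\eta$ for every $h$.*

*Proof.* See Appendix B. ∎

### B. Properties of the Fluid Relaxation

**Lemma 3.** *For arbitrary PLRs, $\widehat V$ and $\mathcal H\widehat V$ are jointly convex and submodular in $(b,e)\in\mathbb R_+^2$. Moreover, $\widehat V\le V^*$ at integer states, and some deterministic stationary fluid policy has cost at most $\widehat V$.*

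*Proof.* See Appendix C. ∎

We turn this fluid policy into a binary one by adapting Chromy's rounding rule [8], [9] to a finite battery. Fix an integer initial state, and let $(\hat b_n,\hat e_n,\hat a_n)$ be the fluid trajectory. It is a causal function of the input path $\omega=(h_n,l_n,e_{H,n})_{n\ge0}$.

Maintain a virtual battery by $e^\circ_0=\hat e_0$ and $e^\circ_{n+1}=\min(e_n^\circ-a_n+e_{H,n},N_e)$. Let $\varepsilon_n=e_n^\circ-\hat e_n$, and let $\phi_n$ be the fractional part of $\hat e_n$. Using fresh randomness, set $a_n=1$ with probability
$$\hat a_n+\kappa_n\varepsilon_n,\qquad 
\kappa_n=\begin{cases}\hat a_n/\phi_n,&\hat a_n<\phi_n,\\ (1-\hat a_n)/(1-\phi_n),&\hat a_n\ge\phi_n.\end{cases} \tag{2}$$

**Lemma 4.** *Conditionally on $\omega$, expression (2) is a probability, $a_n\le e_n^\circ$, $|\varepsilon_n|<1$, and $\mathbb Ea_n=\hat a_n$. There are $\chi_n\in\{0,1\}$, determined by $\omega$, such that*
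$$\varepsilon_{n+1}=\chi_n(\varepsilon_n-a_n+\hat a_n). \tag{3}$$

*Proof.* See Appendix D. ∎

The *rounded policy* transmits when this rule gives $a_n=1$ and the real buffer is non-empty. Its real battery never falls below $e_n^\circ$, so it is feasible.

### C. Properties of a Slowly Varying Two-State Channel

Fix $0<p_1<p_2<1$, and put $\beta=p_1/(p_1+p_2)$ and $\alpha=2\beta<1$. Consider a sensor with no data or energy arrivals and two channel states, with $p(h)=p_h$. State 2 is absorbing. State 1 moves to state 2 with probability
$$\lambda=\frac{\alpha(1-\gamma)}{\gamma(1-\alpha)},$$
where $\gamma$ is close enough to one that $\lambda<1$. Since nothing arrives, the value at a physical state does not depend on $N_b$, $N_e$, or $\eta$.

Let $Z_e\sim\mathrm{Binomial}(e,p_2)$ and $m(b,e)=\mathbb E|b-Z_e|$. Define $F$ recursively in $e$ by
$$F=m\ \text{ on the axes},\qquad F=\min(m,T_{p_1}F)\ \text{ elsewhere}. \tag{4}$$

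**Lemma 5.**

*(a) As $\gamma\uparrow1$, both $V^*(b,e,1)/\Lambda$ and $\widetilde V^*(b,e,1)/\Lambda$ converge, at each physical state, to*
$$C(b,e)=(1-\beta)b-\beta p_2e+\beta F(b,e).$$

*(b) Let $p_1z<x<p_2z$, $b=xN+O(1)$, and $e=zN+O(1)$. As $N\to\infty$,*
$$\frac{F(b,e)}{\sqrt N}\longrightarrow\sqrt{\frac{2p_2(1-p_2)}{\pi}\cdot\frac{x-p_1z}{p_2-p_1}}. \tag{5}$$

*Proof.* See Appendix E. ∎

### D. Properties of the Optimal Value Functions

**Proposition 1 (exact structure).** *Assume (A1) and (A2), and suppose that the PLRs take at most one value in $(0,1)$. For every $h$, both $u=V^*(\cdot,\cdot,h)$ and $u=\widetilde V^*(\cdot,\cdot,h)$ are non-decreasing in $b$, are non-increasing in $e$, and satisfy (P1)–(P3). They also satisfy*
$$u(b,e)-u(b-1,e)\le u(b+1,e+1)-u(b,e+1).$$
*There are thresholds $\theta(b,h)\in\{1,2,\dots,\infty\}$ with $\theta(b+1,h)\le\theta(b,h)+1$ such that it is optimal to transmit exactly when $b\ge1$ and $e\ge\theta(b,h)$.*

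*Proof.* Choose $p\in(0,1)$ so that every $p(h)$ lies in $\{0,p,1\}$. The function $(b,e)\mapsto b$ belongs to $\mathcal C_1$, and (A2) says that $1+\eta\le\eta/\gamma$. Hence Lemmas 1 and 2 give
$$\widetilde V_t\in\mathcal C_\eta\ \Longrightarrow\ V_t\in\mathcal C_{1+\eta}\subseteq\mathcal C_{\eta/\gamma}\ \Longrightarrow\ \widetilde V_{t+1}\in\mathcal C_\eta .$$
Since $\widetilde V_0=0\in\mathcal C_\eta$ and the classes are closed under pointwise limits, the claims about $u$ follow.

By (C0), we may take $\theta=\infty$ if $p(h)=0$ and $\theta=1$ if $p(h)=1$. Otherwise, take $\theta(b,h)=\inf\{e\ge1:G(b,e)\ge0\}$, with $G$ computed from $\widetilde V^*(\cdot,\cdot,h)$. The claims about the policy then follow from (C3) and (C4). ∎

For general PLRs, let $\bar e=\max_h\mathbb E[e_H\mid h]$ and define the *discounted energy budget*
$$K=\min\Big\{\frac1{1-\gamma},\ N_e+\Lambda\bar e\Big\}.$$

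**Proposition 2 (approximate structure).** *Assume (A1) and (A2), and allow arbitrary PLRs. At every physical state,*
$$0\le V^*-\widehat V\le\eta\left(3+\sqrt{2K\Big(1+\frac K{N_b}\Big)}+\frac{2K}{N_b}\right). \tag{6}$$
*The same bounds hold for $\widetilde V^*-\mathcal H\widehat V$. The cost of the rounded policy exceeds $V^*$ by at most the right side of (6).*

*Proof.* See Appendix F. ∎

**Proposition 3 (failure of exact structure).** *Fix any two distinct PLRs in $(0,1)$. There is $c>0$ such that the following holds for every sufficiently large integer $N$. Take the instance of Section IV-C with these PLRs, $N_e=N$, any $N_b\in\{N,N+1,\dots,\infty\}$, any $\eta$, and $\gamma$ sufficiently close to one. Then every function $u$ satisfying at least one of (P1)–(P3) obeys*
$$\max_{0\le b,e\le N}\big|\widetilde V^*(b,e,1)-u(b,e)\big|\ge c\Lambda\sqrt N .$$
*The same holds for $V^*$. For fixed $N$, $N_b$, $\eta$, and $\gamma$, the conclusion persists with sufficiently small positive Bernoulli arrival rates and a sufficiently small positive probability of leaving state 2.*

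*Proof.* See Appendix G. ∎

**Proposition 4 (necessity of the assumptions).**

*(a) If $2\le N_b<\infty$ and $\eta<\Lambda$, then for every channel there is a basic instance in which $\widetilde V^*$ violates (P1).*

*(b) If $2\le e_{\rm TX}\le N_e$, then for every constant PLR below one there is a basic instance in which $\widetilde V^*$ violates (P2).*

*Proof.* (a) Take $l\equiv1$, $e_H\equiv0$, and $e=0$. Compare the PDS backlogs $b$ and $b-1$. The extra packet is held for $N_b-b$ slots and then causes one extra overflow. Therefore
$$\widetilde V^*(b,0,h)-\widetilde V^*(b-1,0,h)=\Lambda-(\Lambda-\eta)\gamma^{N_b-b},$$
which is strictly decreasing in $b$.

(b) Take $l\equiv e_H\equiv0$. Then $\widetilde V^*(1,e,h)=\Lambda$ for $e<e_{\rm TX}$, while $\widetilde V^*(1,e_{\rm TX},h)<\Lambda$. So (P2) fails at $e=e_{\rm TX}-1$. ∎

Define the *defect* of an instance as the sup-norm distance, over physical states, from $\widetilde V^*/\eta$ to the functions that satisfy (P1)–(P3) for every $h$. Propositions 1–3, with $\eta=\Lambda$ in Proposition 3, give the following classification.

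**Corollary 1.** *Let $Q\subset[0,1]$ be finite and non-empty. Consider the instances that satisfy (A1) and (A2) and whose PLRs belong to $Q$.*

- *All these instances have defect zero if and only if $|Q\cap(0,1)|\le1$.*
- *If $|Q\cap(0,1)|\ge2$, there is $c_Q>0$ such that, for all large $N$, the supremum of the defect over instances with $K\le N\le N_b$ lies between $c_Q\sqrt N$ and $2\sqrt N+5$.*

The failure comes from an economy of scale. In Section IV-C, the sensor uses the poor channel until its remaining energy roughly matches what the backlog will need in the good channel. Random losses then leave it with either too much or too little energy. The expected mismatch grows as the square root of the reserved energy, and the rest of the limiting cost is linear.

## V. Numerical Results

The violations also occur at small sizes. Take the PLRs $0.8$ and $0.2$, both of which appear in the simulations of [1]. Then $p_1=0.2$, $p_2=0.8$, and $C=0.8b-0.16e+0.2F$. Table I gives exact values from (4), starting from $F(b,0)=b$ and $F(0,e)=0.8e$.

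**Table I. Values of $F(b,e)$. Blank entries are not needed.**

| $e$ | $b=1$ | $b=2$ | $b=3$ | $b=4$ | $b=5$ |
|---|---|---|---|---|---|
| 1 | 0.2 | 1.2 | 2.2 | 3.2 | 4.2 |
| 2 | 0.32 | 0.4 | 1.4 | 2.4 | 3.4 |
| 3 | 0.576 | 0.384 | 0.6 | 1.6 | 2.6 |
| 4 | 0.9408 | 0.4224 | 0.5568 | 0.8 | 1.8 |
| 5 | | 0.52608 | 0.52992 | 0.65536 | 1 |
| 6 | | | 0.529152 | 0.630272 | 0.724288 |
| 7 | | | | 0.610048 | 0.7054848 |
| 8 | | | | | 0.68639744 |

The table gives
$$\begin{aligned}
2F(4,6)-F(3,6)-F(5,6)&=0.007104,\\
2F(5,7)-F(5,6)-F(5,8)&=0.00028416,\\
F(5,7)+F(4,6)-F(5,6)-F(4,7)&=0.0014208.
\end{aligned}$$
All three numbers are positive. By Lemma 5(a), $\widetilde V^*$ violates (P1), (P2), and (P3) when $N_e=8$, $N_b\ge5$, and $\gamma$ is close enough to one.

The instance simulated in [1] is a different one, and we do not claim that it violates the properties. It has $e_{\rm TX}=1$ and $\eta=50\ge\Lambda=49$, so it satisfies (A1) and (A2).

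## VI. Conclusion

Under (A1) and (A2), a set of loss rates guarantees increasing differences and submodularity exactly when it has at most one element in $(0,1)$. In that case the properties extend to finite buffers and Markov-modulated arrivals, and the required overflow penalty $\gamma/(1-\gamma)$ is best possible. Otherwise, the worst defect has order $\sqrt K$ for buffers of size at least $K$. We do not claim that (6) is tight in $\gamma$ or for small buffers. Our two-state examples use channel memory, so the case of i.i.d. fading with several intermediate loss rates remains open.

## Appendix

### A. Proof of Lemma 1

For $b,e\ge1$, the definitions give
$$D(b,e)=B(b,e-1)-E(b,e)=B(b,e)-E(b-1,e),\qquad G(b,e)=pB(b,e-1)-E(b,e). \tag{7}$$
Thus (C0) implies $B\ge0$, the stated monotonicity of $u$, and
$$-qE\le G\le pD. \tag{8}$$

Condition (C1) is (P3), and it also says that $E$ is non-decreasing in $b$. Conditions (C2) and (C1) give $B(b,e)\le B(b+1,e+1)\le B(b+1,e)$, which is (P1). For $b\ge1$, (7), (C1), and (C3) show that $E$ is non-increasing in $e$. For $b=0$, this follows from (C3) and $G=-qE$. This proves (P2).

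Since $E\ge0$, we have $M_0u=u$.

**The operator $M_p$.** Let $P=\max(G,0)$, extended by zero when $e=0$ or $b=-1$. Since $G(0,e)\le0$, the function $P$ vanishes on the axes, and $v=M_pu=u-P$. By (C3) and (C4), $P$ is non-decreasing in the directions $(0,1)$ and $(1,1)$. For $b\ge0$ and $e\ge1$,
$$G_v(b,e)=\min(G(b,e),0)+qP(b,e-1)+pP(b-1,e-1).$$
Hence $v$ satisfies (C3) and (C4). Also, $E_v\ge E\ge0$, and $D_v\ge D-P\ge qD\ge0$ by (8).

Conditions (C1) and (C2) for $v$ both have the form
$$v(X)+v(Y)\ge v(U)+v(Z), \tag{9}$$
with the following points.

| | $X$ | $Y$ | $U$ | $Z$ |
|---|---|---|---|---|
| (C1) | $(b,e-1)$ | $(b-1,e)$ | $(b,e)$ | $(b-1,e-1)$ |
| (C2) | $(b-1,e)$ | $(b+1,e+1)$ | $(b,e+1)$ | $(b,e)$ |

Let $\delta=u(X)+u(Y)-u(U)-u(Z)\ge0$. In both rows, $P(X)\le P(U)$. We claim that also $P(Y)\le P(U)+\delta$. In the first row, either $b=1$ and $P(Y)=0$, or
$$G(Y)-G(U)=\delta-p[B(b,e-1)-B(b-1,e-1)]\le\delta.$$
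In the second row,
$$G(Y)-G(U)=p\delta-q[E(Y)-E(U)]\le\delta.$$
This proves the claim.

If $P(X)=0$ or $P(Y)=0$, these bounds give $P(X)+P(Y)\le\delta+P(U)+P(Z)$, which is (9). Otherwise all four points are off the axes. The same four-point inequality for $u$, at the shifted points, then gives
$$v(X)+v(Y)=T_pu(X)+T_pu(Y)\ge T_pu(U)+T_pu(Z)\ge v(U)+v(Z).$$
Finally, $B_v(b,e)\le B_v(b,0)=B(b,0)\le L$.

**The operator $M_1$.** Since $D\ge0$, the function $v=M_1u$ equals $u(b-1,e-1)$ off the axes. Off the axes, $D_v(b,e)=D(b-1,e-1)$. The other differences are
$$B_v(b,e)=\begin{cases}B(b,0),&e=0,\\E(0,e),&b=1,\ e\ge1,\\B(b-1,e-1),&b\ge2,\ e\ge1,\end{cases}$$
$$(E_v,G_v)(b,e)=\begin{cases}(E,G)(0,e),&b=0,\\(B(b,0),-qB(b,0)),&b\ge1,\ e=1,\\(E,G)(b-1,e-1),&b\ge1,\ e\ge2.\end{cases}$$
In particular, $E_v,D_v\ge0$. Each comparison in (C1)–(C4) is an equality, a condition already known for $u$, or one of the following.

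- (C1) needs $E(0,1)\le B(1,0)$, and $B(b-1,0)\le B(b,0)$ for $b\ge2$. The first follows from $E(0,1)\le E(1,1)\le B(1,0)$. The second is (P1).
- (C2) needs $E(0,e)\le B(1,e)$. By (7), this is $D(1,e)\ge0$.
- (C3) and (C4) need $-qB(b,0)\le G(j,1)$ for $j=b-1$ and $j=b$, respectively. By (7) and (8), $G(j,1)\ge-qE(j,1)\ge-qE(b,1)\ge-qB(b,0)$.

The bound $B_v\le L$ follows from (C1) as before. ∎

### B. Proof of Lemma 2

We show that three kinds of transformation preserve $\mathcal C_L$.

**Battery limit.** Let $w(b,e)=u(b,\min(e,N))$ with $N\ge1$. Then $B_w(b,e)=B(b,\min(e,N))$. Thus $B_w\le L$ and (C1) hold. Condition (C2) is inherited for $e<N$ and follows from (P1) for $e\ge N$.

Put $B(0,N)=0$. For $e>N$,
$$E_w=0,\qquad D_w=B(b,N)\ge0,\qquad G_w=pB(b,N).$$
By (7), (8), and (P1), we have $G(b,N)\le pB(b,N)\le pB(b+1,N)$. This gives the remaining cases of (C3) and (C4).

**Buffer limit.** Let $w(b,e)=u(\min(b,N),e)+L(b-N)^+$ with $N\ge1$. For $b>N$,
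$$B_w=L,\qquad E_w=E(N,e),\qquad D_w=L-E(N,e)\ge D(N,e),\qquad G_w=pL-E(N,e).$$
Conditions (C0)–(C2) follow from $B\le L$, and (C3) follows from (P2). For $b\ge N$,
$$G_w(b,e)\le pL-E(N,e)\le pL-E(N,e+1)=G_w(b+1,e+1),$$
which gives the remaining cases of (C4).

**Arrivals.** The function $u(b,e+1)$ inherits every condition. So does $w(b,e)=u(b+1,e)$, except that $D_w(0,e)=0$ and hence $G_w(0,e)=-qE(1,e)$. At $b=0$, (C3) follows from (P2), and (C4) follows from
$$-qE(1,e)\le G(1,e)\le G(2,e+1)=G_w(1,e+1).$$

Now take $L=\eta/\gamma$. To obtain $\mathcal HV$, apply the battery limit to each $V(\cdot,\cdot,h')$, apply the buffer limit if $N_b<\infty$, shift by $(l,e_H)$, average, and multiply by $\gamma$. The conditions defining $\mathcal C_L$ are linear inequalities, so the result lies in $\mathcal C_{\gamma L}=\mathcal C_\eta$. ∎

### C. Proof of Lemma 3

Let $\mathcal F_L$ be the class of continuous, convex, submodular functions $u$ on $\mathbb R_+^2$ for which $u-Lb$ is non-increasing in both variables.

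Shifts and averages preserve $\mathcal F_L$. If $g=u-Lb$, the two limits in Appendix B turn $u$ into $g(\min(b,N_b),\min(e,N_e))+Lb$. This function is convex because $g$ is convex and non-increasing and its arguments are concave. It is submodular because each argument is a non-decreasing function of one variable. Hence $\mathcal H$ maps $\mathcal F_{\eta/\gamma}$ into $\mathcal F_\eta$.

Next let $v=\widehat M_pu$ with $u\in\mathcal F_L$. If $p=0$, then $v=u$, so assume $p>0$. The function $v$ is continuous, and it is convex as a partial minimum over a convex set. The feasible interval grows with $b$ and $e$, so $v-Lb$ is non-increasing. Submodularity is a preservation property of the type studied in [7], and we verify it directly.

For $x,y>0$, let
$$X=(b+x,e),\quad Y=(b,e+y),\quad U=(b+x,e+y),\quad Z=(b,e).$$
Let $a_X$ and $a_Y$ be optimal at $X$ and $Y$, and put $t=a_X-a_Y$. Primes denote post-decision points, so that $X'=X-a_X(p,1)$. We choose $a_U$ and $a_Z$ so that
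$$u(U')+u(Z')\le u(X')+u(Y'). \tag{10}$$

**Case 1 ($0\le t\le x/p$).** Take $a_U=a_X$ and $a_Z=a_Y$. Then $U'=X'+(0,y)$, $Y'=Z'+(0,y)$, and $X'-Z'=(x-pt,-t)$. Submodularity and convexity in $e$ give (10).

**Case 2 ($-y\le t<0$).** Take $a_U=a_Y$ and $a_Z=a_X$. Then $U'=Y'+(x,0)$, $X'=Z'+(x,0)$, and $Y'-Z'=(pt,y+t)$. Submodularity and convexity in $b$ give (10).

**Case 3 ($t>x/p$ or $t<-y$).** Put $\mu=x/(x+py)$. Take $a_U=a_Y+\mu(t+y)$ and $a_Z=a_X+a_Y-a_U$. The numbers $a_U-a_Y$ and $a_X-a_U=(1-\mu)(t-x/p)$ have the same sign. Also, $U'=\mu X'+(1-\mu)Y'$ and $Z'=(1-\mu)X'+\mu Y'$. Joint convexity gives (10).

In each case, $a_U$ and $a_Z$ lie between $a_X$ and $a_Y$, and $U'$ and $Z'$ lie in the rectangle spanned by $X'$ and $Y'$. The actions are therefore feasible, and $v$ is submodular.

Since $1+\eta\le\eta/\gamma$, induction places every fluid PDS iterate in $\mathcal F_\eta$. For convex $u$, Jensen's inequality gives $u(b-p,e-1)\le T_pu(b,e)$. Thus $\widehat M_pu\le M_pu$ at integer points, and induction gives $\widehat V\le V^*$.

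Arrivals are bounded, so the cost after horizon $t$ is $O(\gamma^t(1+b+t))$ under every policy. The fluid iterates therefore converge locally uniformly. Their limits are continuous, convex, and submodular, and they satisfy the fluid Bellman equation. Choose the smallest minimizer in that equation at each state. Iterating the equation and using $\widehat V\ge0$ shows that this policy costs at most $\widehat V$. ∎

### D. Proof of Lemma 4

Condition on $\omega$. We prove by induction that $|\varepsilon_n|<1$ and $\mathbb E\varepsilon_n=0$, starting from $\varepsilon_0=0$. We drop the index $n$. Since $e^\circ$ is an integer, $\varepsilon$ equals $-\phi$ or, if $\phi>0$, possibly $1-\phi$. Put $\varepsilon'=\varepsilon-a+\hat a$.

If $\hat a<\phi$, the two possible values of (2) are $0$ and $\hat a/\phi$. Then $\varepsilon'\in\{\hat a-\phi,\hat a-\phi+1\}\subset(-1,1)$.

If $\hat a\ge\phi$, the two values are $(\hat a-\phi)/(1-\phi)$ and $1$. Then $\varepsilon'\in\{\hat a-\phi,\hat a-\phi-1\}$. The value $1$ would require $\hat a=1$ and $a=0$. The value $-1$ would require $\hat a=\phi$, $\varepsilon=-\phi$, and $a=1$. Both events have probability zero.

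Thus $|\varepsilon'|<1$. The integer $e^\circ-a=\hat e-\hat a+\varepsilon'$ exceeds $-1$, so $a\le e^\circ$.

If $\hat e-\hat a+e_H\ge N_e$, integrality gives $e^\circ-a+e_H\ge N_e$, and (3) holds with $\chi=0$. Otherwise $e^\circ-a+e_H\le N_e$, and (3) holds with $\chi=1$. Finally, (2) and (3) give $\mathbb Ea=\hat a$ and $\mathbb E\varepsilon_{n+1}=0$. ∎

### E. Proof of Lemma 5

**(a)** Write $C_h=(1-\gamma)V^*(\cdot,\cdot,h)$. On the axes, $C_h=b$. For $0\le r<1$, the equation $v=\min(k+rv,w)$ has the unique solution $v=\min(k/(1-r),w)$. Since $\gamma\lambda/(1-\gamma+\gamma\lambda)=\alpha$, the Bellman equations off the axes become
$$\begin{aligned}
C_2&=\min\{b,\ (1-\gamma)b+\gamma T_{p_2}C_2\},\\
C_1&=\min\{(1-\alpha)b+\alpha C_2,\ (1-\gamma)b+\gamma T_{p_1}[(1-\lambda)C_1+\lambda C_2]\}.
\end{aligned}$$

Let $\gamma\uparrow1$, so that $\lambda\to0$. Induction on $e$ gives $C_2\to\mathbb E(b-Z_e)^+$. It also shows that $C_1$ converges to the function $C$ with $C=S$ on the axes and $C=\min(S,T_{p_1}C)$ elsewhere, where
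$$S(b,e)=(1-\alpha)b+\alpha\,\mathbb E(b-Z_e)^+.$$

Since $w^+=(w+|w|)/2$, we have $S=A+\beta m$ with $A=(1-\beta)b-\beta p_2e$. The identity $(1-\beta)p_1=\beta p_2$ gives $T_{p_1}A=A$. Hence $C=A+\beta F$. Finally, $V^*(\cdot,\cdot,1)/\Lambda=C_1/\gamma$ and $\widetilde V^*(\cdot,\cdot,1)/\Lambda=(1-\lambda)C_1+\lambda C_2$, and both tend to $C$.

**(b)** Put $y=(x-p_1z)/(p_2-p_1)\in(0,z)$ and $\nu=\sqrt{2p_2(1-p_2)/\pi}$. We must show that $F(b,e)=(\nu+o(1))\sqrt{yN}$.

The standardized binomials converge to a standard normal variable and have bounded second moments. They therefore converge in the 1-Wasserstein distance. The mean absolute deviation of a normal variable is smallest about its mean. Consequently, as $j\to\infty$,
$$\inf_{w\in\mathbb R}\mathbb E|w-Z_j|=(\nu+o(1))\sqrt j,\qquad \mathbb E|p_2j-Z_j|=(\nu+o(1))\sqrt j. \tag{11}$$

Let $R_t$ be the sum of the first $t$ terms of an i.i.d. $\mathrm{Bernoulli}(p_1)$ sequence. Equation (4) is the dynamic program for
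$$F(b,e)=\min_\tau\mathbb E\,m(b-R_\tau,e-\tau),$$
where the stopping time $\tau$ is no later than the first visit of $(b-R_t,e-t)$ to an axis. Define
$$d_t=b-R_t-p_2(e-t)=(p_2-p_1)\big(yN-(e-t)\big)-(R_t-p_1t)+O(1). \tag{12}$$
Let $\Omega_N$ be the event that $|R_t-p_1t|\le N^{2/3}$ for all $t\le e$. Hoeffding's inequality and a union bound give $\Pr(\Omega_N^c)=o(1/N)$. On $\Omega_N$, (12) shows that
$$|d_t|\le N^{2/3}\quad\Longrightarrow\quad e-t=yN+O(N^{2/3}). \tag{13}$$

For the lower bound, consider any $\tau$ on the event $\Omega_N$. If $|d_\tau|>N^{2/3}$, Jensen's inequality shows that the terminal cost exceeds $N^{2/3}$. Otherwise, (11) and (13) show that it is at least $(\nu-o(1))\sqrt{yN}$. Both estimates are uniform in $\tau$.

For the upper bound, stop when $d_t\ge0$ or an axis is reached. For large $N$, we have $d_0<0$. On $\Omega_N$, we have $d_t>0$ at $t=e-\lceil yN/2\rceil$, so both coordinates are still positive at that time. The coordinates are non-increasing, so on $\Omega_N$ the rule stops before an axis is reached. Upward steps of $d_t$ are smaller than one, so $0\le d_\tau<1$. By (11) and (13), the terminal cost is at most $(\nu+o(1))\sqrt{yN}$. On $\Omega_N^c$ it is $O(N)$, which contributes $o(1)$ to the expectation. ∎

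### F. Proof of Proposition 2

The lower bound is part of Lemma 3. Let $J$ be the cost of the rounded policy minus the cost of the fluid policy. It suffices to bound $J$ by the right side of (6). The PDS statement then follows by applying $\mathcal H$.

**Step 1: energy use.** We have $\hat a_n\le1$ and $\sum_{i\le n}\hat a_i\le N_e+\sum_{i<n}e_{H,i}$. Multiply the second inequality by $(1-\gamma)\gamma^n$, sum over $n$, and take expectations. Together with the first, this gives
$$\sum_{n\ge0}\gamma^n\,\mathbb E\hat a_n\le K. \tag{14}$$

**Step 2: a cost identity.** Let $a_n$ be the output of (2). Let $w_n=a_nf_n\mathbf 1\{b_n=0\}$ be the service wasted on an empty buffer. The real post-decision backlog is $\tilde b_n=b_n-a_nf_n+w_n$. With $x_n=b_n-\hat b_n$ and fluid overflow $\hat o_n$,
$$o_n-\hat o_n=x_n-x_{n+1}+w_n-(a_nf_n-\hat a_np(h_n)).$$
The last term has mean zero by Lemma 4, and $x_0=0$. Backlogs grow at most linearly, so all discounted sums below converge absolutely. Substituting in $J=\sum_n\gamma^n\mathbb E[x_n+\eta(o_n-\hat o_n)]$ gives
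$$J=\eta\sum_{n\ge0}\gamma^n\mathbb Ew_n+\Big(\frac\eta\Lambda-1\Big)\sum_{n\ge1}\gamma^n\mathbb E[-x_n]. \tag{15}$$

If $N_b\le3$, then $\mathbb Ew_n\le\mathbb E\hat a_n$ and $-x_n\le3$ give $J\le\eta(K+3)$. This implies (6), since $\sqrt{2/3}+2/3>1$. From now on, let $N_b\ge4$.

**Step 3: a martingale correction.** Condition on $\omega$. Since $\kappa_n\in[0,1]$, the recursion
$$c_n=p(h_n)\kappa_n+(1-\kappa_n)\chi_nc_{n+1}$$
has a solution with all $c_n\in[0,1]$, obtained as the increasing limit of solutions with terminal value zero. These numbers depend on the future of $\omega$, but they are used only in the analysis.

Put $r_n=c_n\varepsilon_n$, so that $|r_n|\le1$ and $r_0=0$. Define
$$\xi_n=a_nf_n-\hat a_np(h_n)+r_{n+1}-r_n.$$
By (2) and (3), the mean of $\xi_n$ given the history before slot $n$ is
$$\big[p(h_n)\kappa_n+(1-\kappa_n)\chi_nc_{n+1}-c_n\big]\varepsilon_n=0.$$
Moreover, $\xi_n$ differs from $a_n(f_n-\chi_nc_{n+1})$ by a quantity determined by that history. Since $|f_n-\chi_nc_{n+1}|\le1$, we obtain
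$$\mathbb E[\xi_n^2\mid\omega]\le\mathbb E[a_n\mid\omega]=\hat a_n. \tag{16}$$

**Step 4: a potential function.** Choose a real number $s$ with $0<s\le N_b-2$. Let $\rho=1-(s+2)/N_b$, with $\rho=1$ if $N_b=\infty$. Define $z_n=b_n-\rho\hat b_n-r_n$ and
$$\psi(z)=\begin{cases}1+s/2-z,&z\le1,\\ (s+1-z)^2/(2s),&1\le z\le s+1,\\0,&z\ge s+1.\end{cases}$$
The function $\psi$ is convex, non-increasing, and 1-Lipschitz, and $\psi'$ is $(1/s)$-Lipschitz. Put
$$z_n'=z_n-\xi_n-(1-\rho)\hat a_np(h_n).$$
Taylor's inequality and Step 3 give
$$\mathbb E\psi(z_n')\le\mathbb E\psi(z_n)+\Big(\frac1{2s}+1-\rho\Big)\mathbb E\hat a_n. \tag{17}$$

Next, observe that
$$z_n'+w_n=\tilde b_n-\rho\big(\hat b_n-\hat a_np(h_n)\big)-r_{n+1}.$$
If $w_n=1$, then $\tilde b_n=0$, so $z_n'+w_n\le1$. In all cases, therefore, $\psi(z_n'+w_n)=\psi(z_n')-w_n$.

Now add the arrivals. If the real buffer does not overflow, it gains $l_n$ packets while the fluid buffer gains at most $l_n$. Then $z_{n+1}\ge z_n'+w_n$. If it overflows, then $z_{n+1}\ge(1-\rho)N_b-1=s+1$, so $\psi(z_{n+1})=0$. In both cases,
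$$\psi(z_{n+1})+w_n\le\psi(z_n').$$

Combine this with (17), multiply by $\gamma^n$, and sum over $n$. Using (14) and $z_0\ge0$, we get
$$\sum_{n\ge0}\gamma^n\mathbb Ew_n+\frac1\Lambda\sum_{n\ge1}\gamma^n\mathbb E\psi(z_n)\le1+\frac s2+K\Big(\frac1{2s}+1-\rho\Big). \tag{18}$$

**Step 5: the bound.** Since $\psi(z)\ge1+s/2-z$ and $(1-\rho)\hat b_n\le s+2$,
$$-x_n=-z_n+(1-\rho)\hat b_n-r_n\le\psi(z_n)+\frac s2+2.$$
The right side is non-negative, and $0\le\eta/\Lambda-1\le\eta/\Lambda$ by (A2). Thus (15) and (18) give
$$\frac J\eta\le s+3+\frac K{2s}+\frac{(s+2)K}{N_b}.$$
Take $s=\sqrt{K/(2+2K/N_b)}$. This choice is allowed because $s\le\sqrt{N_b/2}\le N_b-2$, and it gives (6). ∎

### G. Proof of Proposition 3

The limit in (5) is a positive multiple of $\sqrt{x-p_1z}$. On the open cone $p_1z<x<p_2z$, its two pure second derivatives are negative and its mixed derivative is positive.

Choose $(x,z)$ and $\delta>0$ so that the square $[x-\delta,x+\delta]\times[z-\delta,z+\delta]$ lies in this cone and in $(0,1)^2$. Put $b=\lfloor xN\rfloor$, $e=\lfloor zN\rfloor$, and $k=\lfloor\delta N\rfloor$. Define
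$$\begin{aligned}
I_1(u)&=2u(b,e)-u(b-k,e)-u(b+k,e),\\
I_2(u)&=2u(b,e)-u(b,e-k)-u(b,e+k),\\
I_3(u)&=u(b+k,e+k)+u(b,e)-u(b+k,e)-u(b,e+k).
\end{aligned}$$
These functionals vanish on linear functions. By Lemma 5(b), there is $c>0$ such that $I_i(C)\ge5c\sqrt N$ for $i=1,2,3$ and all large $N$.

Fix such an $N$. By Lemma 5(a), for $\gamma$ close enough to one,
$$I_i\big(\widetilde V^*(\cdot,\cdot,1)\big)>4c\Lambda\sqrt N,\qquad i=1,2,3, \tag{19}$$
and the same holds for $V^*$. If $u$ satisfies (P$i$), then $I_i(u)\le0$. The absolute values of the coefficients of $I_i$ sum to four, so the stated distance bound follows.

Finally, fix $N$, $N_b$, $\eta$, and $\gamma$, and allow Bernoulli arrivals. Finite-horizon values are continuous in the arrival and transition probabilities. At any fixed state, the cost after horizon $t$ is $O(t\gamma^t)$, uniformly in those probabilities. The infinite-horizon values are therefore continuous in them too, and the strict inequalities (19) survive small perturbations. ∎
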